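\documentclass[10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\tm}{\theta_{\max}}
\newcommand{\ttm}{\tilde\theta_{\max}}

\title{Adaptive Systems with Closed--loop Reference Models: A Short Proof of the Control Rate Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the bound of Gibson, Annaswamy and Lavretsky on the control rate in adaptive systems with closed--loop reference models. The setting is theirs: a single--input linear plant with accessible states and matched uncertainty, scalar gains, and parameter projection. One inequality for a square root of the shifted Lyapunov function replaces their time--scale separation, and the bound follows for every nonnegative feedback gain. We also restore a factor, the norm of the input vector, without which one of the printed inequalities fails.
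\end{abstract}

\section{Introduction}
An adaptive controller must respect the rate limits of its actuator while it is still learning. A {\em Closed--loop Reference Model} (CRM) gives the designer some control over this transient: the model following error $e$ is fed back into the reference model with a gain $\ell$. A large $\ell$ speeds up the initial decay of $e$, but it also drives the reference state $x_m$ with the signal $\ell e$. The difficulty in bounding the control rate $\dot u$ is to show that $\ell$ does not amplify the initial error along this path.

Transient properties of CRM--adaptive systems are addressed in \cite{ste10,gal,gal13,yuc13}. The main transient result of \cite{gal}, its Theorem 11, bounds $\abs{\dot u}$ over three intervals of time for an arbitrary initial error. Its proof rests on a separation between the time scales of $e$ and of the plant and model, and so $\ell$ must exceed a threshold $\ell^*$. The results in \cite{gal13} improve the bound on $x_m$, for scalar plants and for feedback gains that make the error matrix a multiple of the identity. They again need a large gain, and they join a short--time estimate to an estimate after a fixed time. The results in \cite{yuc13}, for a related architecture, bound the reference state by enlarging the Lyapunov function. There the coefficient of $\norm{e(0)}$ grows like the square root of the gain, whereas \cite[Theorem 11]{gal} requires it to stay bounded.

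The proof given here cuts the trajectory once, when the Lyapunov function reaches the largest value that the parameter error alone can account for. Before that instant $e$ is small in $\mathcal L_1$, and after it $e$ is small in $\mathcal L_2$. A stable linear filter maps both kinds of input to a bounded output, so that one estimate of $x_m$ holds for all times and all $\ell\ge0$.

The ingredients have precedents. The level at which we cut is the one used in \cite{cao06} for zero initial error, and in \cite{gal} as the residual level. The use of the Cauchy--Schwarz inequality on the tail of $e$ is from \cite{gal13}. The $\mathcal L_1$ bound adapts the device by which \L ojasiewicz bounded the length of a gradient trajectory, namely differentiating a root of the energy \cite{loj84}.

The contributions of this paper are (i) a short, self--contained proof of \cite[Theorem 11]{gal}, with one necessary correction described in Remark \ref{rem:b}, (ii) the removal of its hypotheses $\ell\ge\ell^*$ and $N\ge3$, with all constants explicit, and (iii) as a by--product, a state bound of order $\sqrt\ell$ at a fixed effective learning rate, with an example showing that this order is attained.

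The paper is organized as follows. Section II describes the adaptive system and proves the key inequality. Section III derives the transient bounds and compares the proof with the original. Section IV concludes. The remaining proofs are in the appendices.

\section{The CRM--Adaptive System}
The plant, the reference model and the control input are
\begin{align}
\dot x&=A_px+bu,\label{plant}\\
\dot x_m&=A_mx_m+br+\ell e,\qquad e\triangleq x-x_m,\label{ref}\\
u&=\theta^Tx+r,\label{u}
\end{align}
where $x,x_m,\theta,b\in\R^n$, the matrix $A_p$ is unknown, $A_m$ is Hurwitz and $\ell\ge0$. Norms are Euclidean or induced Euclidean. The assumptions are those of \cite{gal}.

\begin{assm} $A_m=A_p+b\theta^{*T}$ for some $\theta^*\in\R^n$.\end{assm}
\begin{assm} $\norm{\theta^*}\le\vartheta$ for a known $\vartheta>0$.\end{assm}
\begin{assm} $\abs{r(t)}\le r_0$ and $\abs{\dot r(t)}\le r_1$ for all $t\ge0$.\end{assm}
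\begin{assm} $x_m(0)=0$, so that $e(0)=x(0)$.\end{assm}

With $\tilde\theta\triangleq\theta-\theta^*$ and $\bar A_m\triangleq A_m-\ell I$, the closed loop satisfies
\begin{equation}\label{cl}
\dot x=(A_m+b\tilde\theta^T)x+br,\qquad \dot e=\bar A_me+b\tilde\theta^Tx.
\end{equation}
We denote by $P=P^T$ the solution of $\bar A_m^TP+P\bar A_m=-I$.

\subsection{Preliminaries}
\begin{defn} The constants associated with $A_m$ are
\begin{align*}
\sigma&\triangleq-\max_i\operatorname{Re}\lambda_i(A_m),& a&\triangleq\norm{A_m},\\
s&\triangleq-\tfrac12\lambda_{\min}(A_m+A_m^T),& m&\triangleq(1+4a/\sigma)^{n-1},\\
\tau_1&\triangleq 2m^2/(\sigma+2\ell),&\tau_2&\triangleq2/\sigma.
\end{align*}
\end{defn}
Any larger $m$ works equally well in what follows, including the value $\frac32(1+4a/\sigma)^{n-1}$ used in \cite[Appendix B]{gal}.

\begin{lem}\label{lem:P}
We have $s\ge\sigma$, and for all $t\ge0$ and $\ell\ge0$
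\begin{gather}
\norm{\exp(A_mt)}\le m\exp(-\sigma t/2),\label{exp}\\
\frac1{2(s+\ell)}I\le P\le\frac{\tau_1}2I.\label{P}
\end{gather}
\end{lem}
\noindent{\em Proof.} See Appendix \ref{app:P}.

\subsection{Projection Algorithm}
The adaptive law is the projection algorithm of \cite{pom92} for a ball. Given $\gamma>0$ and $\varepsilon>0$, let
\begin{equation}\label{law}
\dot\theta=\gamma(I-\mu\Pi)y,\qquad y\triangleq-xe^TPb,
\end{equation}
where $\Pi$ is the orthogonal projector onto the span of $\theta$,
\begin{equation}\label{f}
f(\theta)\triangleq\frac{\norm\theta^2-\vartheta^2}{2\varepsilon\vartheta+\varepsilon^2},
\end{equation}
and $\mu=f(\theta)$ if $f(\theta)>0$ and $\theta^Ty>0$, with $\mu=0$ otherwise.

\begin{defn} The constants associated with the adaptive law are
\begin{align*}
\tm&\triangleq\vartheta+\varepsilon,&\ttm&\triangleq2\vartheta+\varepsilon,\\
a_\theta&\triangleq a+\norm b\ttm,&\rho&\triangleq\gamma/(\sigma+\ell),
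\end{align*}
and $\rho$ is called the {\em effective learning rate}. By the {\em CRM--adaptive system} we mean \eqref{plant}--\eqref{u} and \eqref{law} under Assumptions 1--4, with any $\ell\ge0$, $\gamma>0$, $x(0)\in\R^n$ and $\norm{\theta(0)}\le\tm$.
\end{defn}

The next lemma collects the standard properties of this system and of its Lyapunov function
\[
V\triangleq e^TPe+\norm{\tilde\theta}^2/\gamma.
\]

\begin{lem}\label{lem:proj}
The solution of the CRM--adaptive system exists for all $t\ge0$ and satisfies $\norm\theta\le\tm$, $\norm{\tilde\theta}\le\ttm$, and
\begin{gather}
\norm{\dot\theta}\le\gamma\norm y,\qquad\norm{\dot x}\le a_\theta\norm x+\norm br_0,\label{rates}\\
\dot V\le-\norm e^2.\label{Vdot}
\end{gather}
\end{lem}
\noindent{\em Proof.} See Appendix \ref{app:proj}.

\subsection{Decay of the Lyapunov Function}
The parameter error contributes at most $V_*\triangleq\ttm^2/\gamma$ to $V$. Let $t_*$ be the first time at which $V\le V_*$, with $t_*=\infty$ if there is none. Integrals over empty intervals are zero.

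\begin{lem}\label{lem:key}
The CRM--adaptive system satisfies
\begin{gather}
V(t)\le V_*+\frac{\tau_1}2\norm{e(0)}^2\exp(-2t/\tau_1),\quad t\ge0,\label{Vdecay}\\
\int_0^{t_*}\norm e\,dt\le\tau_1\norm{e(0)},\qquad\int_{t_*}^\infty\norm e^2dt\le V_*.\label{split}
\end{gather}
\end{lem}
\begin{proof}
On $[0,t_*)$ define $w>0$ by $V=V_*+\frac{\tau_1}2w^2$. Since $V-V_*\le e^TPe\le\frac{\tau_1}2\norm e^2$, we have $w\le\norm e$. Hence $\tau_1w\dot w=\dot V\le-\norm e^2\le-w\norm e$, and so
\begin{equation}\label{chain}
\boxed{\,w\le\norm e\le-\tau_1\dot w.\,}
\end{equation}
The outer terms give $w(t)\le\norm{e(0)}\exp(-t/\tau_1)$, which is \eqref{Vdecay} for $t<t_*$. Integrating the right inequality gives the first bound in \eqref{split}. For $t\ge t_*$, \eqref{Vdot} gives $V(t)+\int_{t_*}^t\norm e^2\le V_*$, which proves the rest.
\end{proof}

\section{Transient Performance}
The first three subsections read off the bounds on $e$, $x_m$ and $\dot u$ from Lemma \ref{lem:key}. The fourth compares the argument with that of \cite{gal}, and the last shows that the state bound has the right order in $\ell$. Throughout, we use the constants
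\begin{equation}\label{kappa}
\begin{aligned}
\kappa_1&\triangleq\frac{2sm^2}\sigma,&\kappa_2&\triangleq\frac{2s}\sigma,&\kappa_3&\triangleq\sqrt{\kappa_1}+m^3,\\
\kappa_4&\triangleq\frac m\sigma,&\kappa_5&\triangleq\frac{2m\norm b}\sigma,&\kappa_6&\triangleq m^3,
\end{aligned}
\end{equation}
which depend only on $A_m$ and $b$, and the abbreviation
\[
E\triangleq\sqrt{\kappa_2/\rho}\;\ttm.
\]
The values of $\kappa_1$ and $\kappa_2$ are those of \cite{gal}. The other four are required there only to be independent of $\rho$ and $\ell$.

\subsection{Bound on $e(t)$}
\begin{cor}\label{cor:e}
The CRM--adaptive system satisfies, for all $t\ge0$,
\begin{equation}\label{e}
\norm{e(t)}^2\le\kappa_1\norm{e(0)}^2\exp(-2t/\tau_1)+E^2.
\end{equation}
\end{cor}
\begin{proof}
By Lemma \ref{lem:P}, $\norm e^2\le2(s+\ell)V\le\kappa_2(\sigma+\ell)V$. Now apply \eqref{Vdecay} and $(\sigma+\ell)\tau_1\le2m^2$.
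\end{proof}

\subsection{Bound on $x_m(t)$}
\begin{cor}\label{cor:xm}
The CRM--adaptive system satisfies, for all $t\ge0$,
\begin{equation}\label{xm}
\norm{x_m(t)}\le\kappa_6\norm{e(0)}+\frac{m\ell}{\sqrt{\sigma\gamma}}\ttm+\kappa_5r_0.
\end{equation}
Moreover, $e(t)\to0$ as $t\to\infty$.
\end{cor}
\begin{proof}
By \eqref{ref} and Assumption 4, $x_m$ is the convolution of $\exp(A_mt)$ with $\ell e+br$. By \eqref{exp}, this kernel has $\mathcal L_\infty$, $\mathcal L_2$ and $\mathcal L_1$ norms at most $m$, $m/\sqrt\sigma$ and $2m/\sigma$. Pair these respectively with $\ell e$ before $t_*$, with $\ell e$ after $t_*$, and with $br$. H\"older's inequality and \eqref{split} give
\[
\norm{x_m(t)}\le m\ell\tau_1\norm{e(0)}+\frac{m\ell}{\sqrt\sigma}\sqrt{V_*}+\frac{2m}\sigma\norm br_0,
\]
and \eqref{xm} follows because $\ell\tau_1\le m^2$.

For the limit we use the standard argument (see \cite{tao97,far14}). The signals $e$ and $x_m$ are bounded, so $\dot e$ is bounded by \eqref{cl}, and $e\in\mathcal L_2$ by \eqref{Vdot}. Thus $\frac d{dt}\norm e^3=3\norm e\,e^T\dot e$ is integrable, and $\norm e$ has a limit. The limit is zero since $e\in\mathcal L_2$.
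\end{proof}

\subsection{Bound on $\dot u(t)$}
\begin{defn}
Given $\epsilon>0$, let $T$ be a time after which $\norm e\le\epsilon$, as provided by Corollary \ref{cor:xm}. Given $N>0$, let $T_1\triangleq\max\{N\tau_2,T\}$ and
\begin{gather*}
\delta_1\triangleq\exp(a_\theta N\tau_1)-1,\qquad\epsilon_1\triangleq\exp(-N),\\
\mathbb T_1\triangleq[0,N\tau_1),\quad\mathbb T_2\triangleq[N\tau_1,T_1),\quad\mathbb T_3\triangleq[T_1,\infty).
\end{gather*}
\end{defn}
These intervals always cover $[0,\infty)$, although for small $\ell$ the second may be empty. The following is \cite[Theorem 11]{gal}, without the restrictions on $\ell$ and $N$.

\begin{thm}\label{thm:main}
Let Assumptions 1--4 hold, and consider \eqref{plant}--\eqref{u} and \eqref{law} with $x(0)\in\R^n$ and $\norm{\theta(0)}\le\tm$. For all $\ell\ge0$, $\gamma>0$, $\epsilon>0$, $N>0$ and $i=1,2,3$,
\begin{equation}\label{main}
\begin{split}
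\sup_{t\in\mathbb T_i}\abs{\dot u(t)}\le{}&\frac{m^2\gamma}{\sigma+2\ell}\norm bG_{e,i}G_{x,i}^2\\
&+\tm\left(a_\theta G_{x,i}+\norm br_0\right)+r_1,
\end{split}
\end{equation}
where
\begin{align*}
G_{x,1}&\triangleq(1+\delta_1)\norm{e(0)}+\delta_1\norm br_0/a_\theta,\\
G_{x,2}&\triangleq\kappa_3\norm{e(0)}+(1+\kappa_4\ell)E+\kappa_5r_0,\\
G_{x,3}&\triangleq\kappa_6\norm{e(0)}+\epsilon+(1+\kappa_4\ell)E+\kappa_5r_0,\\
G_{e,1}&\triangleq\sqrt{\kappa_1}\norm{e(0)}+E,\\
G_{e,2}&\triangleq\sqrt{\kappa_1}\norm{e(0)}\epsilon_1+E,\\
G_{e,3}&\triangleq\epsilon,
\end{align*}
and the $\kappa_i$, given by \eqref{kappa}, do not depend on $\rho$ or $\ell$.
\end{thm}
\begin{proof}
Since $\dot u=\dot\theta^Tx+\theta^T\dot x+\dot r$, Lemma \ref{lem:proj} and \eqref{P} give
\begin{equation}\label{udot}
\abs{\dot u}\le\frac{\gamma\tau_1}2\norm b\norm e\norm x^2+\tm\left(a_\theta\norm x+\norm br_0\right)+r_1.
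\end{equation}
It suffices to show that $\norm e\le G_{e,i}$ and $\norm x\le G_{x,i}$ on $\mathbb T_i$.

The bounds on $e$ follow from \eqref{e} for $i=1,2$, and from the choice of $T$ for $i=3$.

As $\gamma\ge\rho\sigma$ and $\kappa_2\ge1$, the middle term of \eqref{xm} is at most $\kappa_4\ell E$. Hence, for all $t\ge0$,
\[
\norm x\le\norm e+\kappa_6\norm{e(0)}+\kappa_4\ell E+\kappa_5r_0.
\]
This is at most $G_{x,2}$ at all times, by \eqref{e}, and at most $G_{x,3}$ on $\mathbb T_3$. Finally, Gronwall's inequality applied to \eqref{rates} gives
\[
\norm{x(t)}+\frac{\norm br_0}{a_\theta}\le\exp(a_\theta t)\left(\norm{e(0)}+\frac{\norm br_0}{a_\theta}\right),
\]
so $\norm x\le G_{x,1}$ on $\mathbb T_1$.
\end{proof}

Our statement departs from the printed text of \cite{gal} in two places, both of which appear to be misprints there.

\begin{rem}\label{rem:b}
In \cite{gal} the term $\norm br_0$ of \eqref{main} is printed as $r_0$. The printed form follows from Theorem \ref{thm:main} if $\norm b\le1$. For $i=2,3$ it follows for every $b$, after adding $\norm b/a_\theta$ to $\kappa_5$. For $i=1$ it is false in general. Take $n=1$, $A_p=A_m=-1$, $b=3$, $x(0)=0$, $\theta(0)=\tm=1$, $r\equiv1$ and $r_0=r_1=1$. Then $\dot u(0)=3$. But $G_{x,1}\to0$ as $\ell\to\infty$ with $\rho$ and $N$ fixed, so the printed bound tends to $2$ for any choice of the $\kappa_i$.
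\end{rem}

\begin{rem}\label{rem:f}
In \cite{gal} the denominator of \eqref{f} is printed as $2\varepsilon\vartheta-\varepsilon^2$. The plus sign is the one for which $\{f\le1\}$ is the ball of radius $\tm$. The theorem also holds with the printed sign, for which convexity of $f$ requires $\varepsilon<2\vartheta$. The only change in the proof is that $\mu$ is bounded by $K\triangleq(2\vartheta+\varepsilon)/(2\vartheta-\varepsilon)$ instead of $1$, so that the bound on $\norm{\dot\theta}$ and the first term of \eqref{udot} gain a factor of at most $K$. To absorb it, replace $\kappa_6$ by $\kappa_3$ and then multiply every $\kappa_i$ by $K^2$. This multiplies $G_{e,1}$ and $G_{e,2}$ by $K$, and makes $G_{x,3}\ge K\norm x$.
\end{rem}

\subsection{Comparison with the Original Proof}
The two proofs share the standard facts in Lemmas \ref{lem:P} and \ref{lem:proj}, the convergence of $e$, the product rule \eqref{udot}, and the growth estimate that defines $G_{x,1}$. They differ in the central step, the bound on $x_m$.

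In \cite[Appendix H]{gal}, the envelope \eqref{e} is convolved in closed form with the kernel \eqref{exp}. The result contains a difference of two exponentials, with a coefficient whose denominator $\sigma+2\ell-\sigma m^2$ vanishes when $\tau_1=\tau_2$. The time scales are kept apart by a separate lemma, which supplies $\ell^*$, and the expression is then estimated on $\mathbb T_2$ and on $\mathbb T_3$ in turn.

Here the separation lemma, the closed form and the two estimates are all dropped. The single line \eqref{chain} yields both the decay of $V$ and the area under $\norm e$, and the gain cancels against that area because $\ell\tau_1\le m^2$. The three intervals play no part until the final substitution. Unlike in \cite{gal13}, the bound on $x_m$ also uses no short--time estimate of the plant and no restart of the reference model at an intermediate time.

\subsection{Water--Bed Effect}
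This subsection is not needed for Theorem \ref{thm:main}. Using $\gamma\ge\rho\ell$ in \eqref{xm}, in place of $\gamma\ge\rho\sigma$, gives
\begin{equation}\label{sqrt}
\norm{x(t)}\le\kappa_3\norm{e(0)}+E+m\sqrt{\frac\ell{\sigma\rho}}\,\ttm+\kappa_5r_0
\end{equation}
for all $t\ge0$. At fixed $\rho$ this grows like $\sqrt\ell$, while $G_{x,2}$ grows like $\ell$. It is the order found in \cite{gal13} for the systems treated there. The loss of performance under a badly matched $\ell$ and $\rho$ is called the water--bed effect in \cite{gal}, where it is illustrated by simulation. The following example shows that the growth in \eqref{sqrt} does occur.

\begin{prop}\label{prop:wb}
Consider the CRM--adaptive system with $n=1$, $A_p=b=1$, $A_m=-1$, $\vartheta=2$, $r\equiv0$, $x(0)=1$ and $\theta(0)=0$. For all $\ell\ge0$ and $\rho>0$,
\[
\sup_{t\ge0}\abs{x(t)}\ge\sqrt{\ell/(2\rho)}.
\]
\end{prop}
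\noindent{\em Proof.} See Appendix \ref{app:wb}.

\section{Conclusion}
The control rate bound of \cite{gal}, with the factor $\norm b$ restored, does not depend on a separation of time scales. It follows for every $\ell\ge0$ from the inequality $w\le\norm e\le-\tau_1\dot w$, which holds until the Lyapunov function reaches the level set by the projection algorithm. Up to that time the input $\ell e$ to the reference model has area at most $m^2\norm{e(0)}$, and afterwards its energy is bounded in terms of the gains and the parameter uncertainty alone.

\begin{thebibliography}{99}
\bibitem{ste10} V.~Stepanyan and K.~Krishnakumar, ``MRAC revisited: Guaranteed performance with reference model modification,'' in {\em Proc. American Control Conference}, 2010.
\bibitem{gal} T.~E. Gibson, A.~M. Annaswamy, and E.~Lavretsky, ``Adaptive systems with closed--loop reference models: Stability, robustness and transient performance,'' arXiv:1201.4897, 2012.
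\bibitem{gal13} T.~E. Gibson, A.~M. Annaswamy, and E.~Lavretsky, ``On adaptive control with closed--loop reference models: Transients, oscillations, and peaking,'' arXiv:1304.7278, 2013.
\bibitem{yuc13} T.~Yucelen, G.~De~La~Torre, and E.~N. Johnson, ``Improving transient performance of adaptive control architectures using frequency--limited system error dynamics,'' arXiv:1309.6693, 2013.
\bibitem{cao06} C.~Cao and N.~Hovakimyan, ``Design and analysis of a novel $\mathcal L_1$ adaptive control architecture with guaranteed transient performance,'' arXiv:math/0608320, 2006.
\bibitem{loj84} S.~\L ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in {\em Seminari di Geometria 1982--1983}. Universit\`a di Bologna, 1984, pp. 115--117.
\bibitem{pom92} J.-B. Pomet and L.~Praly, ``Adaptive nonlinear regulation: Estimation from the Lyapunov equation,'' {\em IEEE Trans. Automat. Control}, vol.~37, no.~6, pp. 729--740, 1992.
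\bibitem{tao97} G.~Tao, ``A simple alternative to the Barb\u alat lemma,'' {\em IEEE Trans. Automat. Control}, vol.~42, no.~5, p. 698, 1997.
\bibitem{far14} B.~Farkas and S.-A. Wegner, ``Variations on Barb\u alat's lemma,'' arXiv:1411.1611, 2014.
\bibitem{put66} E.~J. Putzer, ``Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients,'' {\em Amer. Math. Monthly}, vol.~73, no.~1, pp. 2--7, 1966.
\bibitem{gs67} I.~M. Gel'fand and G.~E. Shilov, {\em Generalized Functions}, vol.~3. Academic Press, 1967.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{lem:P}}\label{app:P}
\begin{proof}
If $v\in\mathbb C^n$ is a unit eigenvector of $A_m$ for an eigenvalue with real part $-\sigma$, then $-\sigma=\frac12\bar v^T(A_m+A_m^T)v\ge-s$.

The bound \eqref{exp} is a form of a classical estimate \cite{gs67}. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_m$, with multiplicity. Putzer's formula \cite{put66}, a direct consequence of the Cayley--Hamilton theorem, states that
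\[
\exp(A_mt)=\sum_{k=0}^{n-1}g_k(t)\prod_{j=1}^k(A_m-\lambda_jI),
\]
where $g_k$ is the convolution on $[0,\infty)$ of the functions $\exp(\lambda_1t),\dots,\exp(\lambda_{k+1}t)$. The $k$th product has norm at most $(2a)^k$, and
\[
\abs{g_k(t)}\le\frac{t^k}{k!}\exp(-\sigma t)\le\left(\frac2\sigma\right)^k\exp(-\sigma t/2).
\]
Since $\sum_{k<n}(4a/\sigma)^k\le m$, this proves \eqref{exp}.

For $v\in\R^n$ let $z(t)=\exp(\bar A_mt)v$. Then $\frac d{dt}z^TPz=-\norm z^2$, so $v^TPv=\int_0^\infty\norm z^2dt$. From $\frac d{dt}\norm z^2\ge-2(s+\ell)\norm z^2$ and \eqref{exp},
\begin{align*}
\norm z^2&\ge\exp(-2(s+\ell)t)\norm v^2,\\
\norm z^2&\le m^2\exp(-(\sigma+2\ell)t)\norm v^2.
\end{align*}
Integrating these gives \eqref{P}.
\end{proof}

\section{Proof of Lemma \ref{lem:proj}}\label{app:proj}
\begin{proof}
The term $\mu\Pi y$ vanishes near $\theta=0$, and elsewhere it equals $\max\{f,0\}\max\{\theta^Ty,0\}\,\theta/\norm\theta^2$. It is therefore locally Lipschitz, and there is a unique maximal $C^1$ solution.

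Whenever $\norm\theta\ge\tm$ we have $f\ge1$, and so $\theta^T\dot\theta=\gamma(1-\mu)\theta^Ty\le0$. Hence $\norm\theta\le\tm$ throughout, which gives $\norm{\tilde\theta}\le\ttm$ and $0\le\mu\le1$. Thus $\norm{I-\mu\Pi}\le1$, and \eqref{rates} follows from \eqref{law} and \eqref{cl}. The pair $(x,e)$ solves the linear system \eqref{cl} with bounded coefficients and input, so the solution exists for all $t\ge0$.

By \eqref{cl} and \eqref{law},
\[
\dot V=-\norm e^2-2\mu\,\tilde\theta^T\Pi y.
\]
If $\mu>0$, then $\theta^Ty>0$ and $\tilde\theta^T\theta\ge\norm\theta(\norm\theta-\vartheta)>0$. In that case $\tilde\theta^T\Pi y=(\tilde\theta^T\theta)(\theta^Ty)/\norm\theta^2>0$, and \eqref{Vdot} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:wb}}\label{app:wb}
\begin{proof}
Here $\theta^*=-2$, $e(0)=1$ and $\gamma P=\rho/2$. Let $[0,t_0)$ be the maximal interval on which $\abs\theta<1/2$. On it $\mu=0$, and
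\[
\dot x=(1+\theta)x,\quad\dot e=-(1+\ell)e+(2+\theta)x,\quad\dot\theta=-\tfrac\rho2xe.
\]
It follows in turn that $\dot x\ge x/2>0$, that $e>0$, and that $\theta\le0$. Since $x$ is bounded by \eqref{sqrt}, $t_0$ is finite. Thus $\theta(t_0)=-1/2$, that is, $\int_0^{t_0}xe\,dt=1/\rho$. On $[0,t_0)$,
\[
\frac d{dt}\left(2x^2-xe\right)=(2+3\theta)x^2+(\ell-\theta)xe\ge\ell xe.
\]
Integrating gives $2x(t_0)^2\ge1+\ell/\rho$.
\end{proof}

\end{document}
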